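# Homogeneous Model Reuse by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Zhan, Jiang and Zhou [1, Theorem 1] bound the generalization gap of a multi-class linear model in terms of the risk of a reused model. Their proof combines Bousquet's concentration inequality, symmetrization and vector contraction. This note replaces all three by one elementary induction, and has three parts. First, we prove their bound, with smaller constants and no extra assumption, for the non-random hypothesis sets that their argument treats. The same proof covers the sample-dependent set that they introduce afterwards, with a corrected coefficient of $1/N$ (cf. Section 1). Next, we show that a correction is necessary: on that set the printed inequality is false in general, even for the learned model (cf. Section 2). Finally, we compare the argument with earlier ones (cf. Section 3).

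## 1 Analysis of the Model Reuse Bound

Let $\mathcal D=\{\mathbf z_i=(\mathbf x_i,\mathbf y_i)\}_{i=1}^N$ be drawn i.i.d. from a distribution $\mathcal Z$, with $\mathbf x_i\in\mathbb R^d$, $\|\mathbf x_i\|\le\chi$ and $\mathbf y_i\in\{-1,1\}^C$. The loss $\ell:\mathbb R^C\to[0,M]$ is $L$-Lipschitz for the Euclidean norm, where $L,M,\chi>0$. For $W\in\mathbb R^{d\times C}$, write

$$\ell_W(\mathbf z)=\ell(W^\top\mathbf x-\mathbf y),\qquad \epsilon(W)=\mathbb E\,\ell_W(\mathbf z),\qquad \epsilon_N(W)=\frac1N\sum_{i=1}^N\ell_W(\mathbf z_i).$$

A given model $W_0$ is reused by solving, for some $\lambda>0$,

$$\min_W\ \epsilon_N(W)+\lambda\|W-W_0\|_F^2 . \tag{1}$$

Fix $0<\delta<1$, and put $t=\log(1/\delta)$ and $r=\epsilon(W_0)$. The theorem of [1] asserts that, with probability at least $1-\delta$, the models $W$ of a hypothesis set $\mathcal W$ satisfy

$$\epsilon(W)\le\epsilon_N(W)+\frac{C_1}{N}+C_2\sqrt{\frac rN}, \tag{2}$$

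where $C_1=\frac23Mt+4MLC\chi t$ and $C_2=\frac{4LC\chi+2}{\sqrt\lambda}+\sqrt{2Mt}$.

The set $\mathcal W$ plays two roles there. After the proof, it is taken to be

$$\mathcal W_{\mathcal D}=\{W:\ \lambda\|W-W_0\|_F^2\le\epsilon_N(W_0),\ \ \epsilon_N(W)\le\epsilon_N(W_0)\},$$

which contains every solution of Eq. 1. Inside the proof, the concentration and symmetrization steps require $\mathcal W$ to be non-random. By taking expectations, any non-random set that obeys these two constraints almost surely is contained in

$$\mathcal W_{\mathcal Z}=\{W:\ \lambda\|W-W_0\|_F^2\le r,\ \ \epsilon(W)\le r\}.$$

We treat both sets.

**Theorem 1.** *Let*

$$A=\frac52\Big(Mt+L\chi\sqrt{\pi CMt/\lambda}\Big),\qquad B=L\chi\sqrt{2\pi C/\lambda}+\sqrt{2Mt}.$$

*Each of the following holds with probability at least $1-\delta$.*

*(a) For all $W\in\mathcal W_{\mathcal Z}$, $\quad\epsilon(W)\le\epsilon_N(W)+B\sqrt{r/N}$.*

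*(b) For all $W\in\mathcal W_{\mathcal D}$, $\quad\epsilon(W)\le\epsilon_N(W)+A/N+B\sqrt{r/N}$.*

Since $B\le C_2$, part (a) gives Eq. 2 even with $C_1=0$, and part (b) gives it with $A$ in place of $C_1$.

The proof takes three steps. We first exchange the examples, one at a time, for random linear functions of $W$. We then complete a square to bound an exponential moment. Markov's inequality finishes both parts.

**Proof:** Let $G_1,\dots,G_N$ be independent of each other and of $\mathcal D$, each distributed as $G=\sqrt{2\pi}\,\theta L\,\mathbf x\mathbf g^\top$. Here $\theta>0$ is a parameter, $\mathbf x$ is a random instance, and $\mathbf g$ is an independent standard Gaussian vector in $\mathbb R^C$. Put

$$h_W=\theta\ell_W,\qquad m(W)=1-\mathbb E e^{-h_W(\mathbf z)},\qquad S_n(W)=\sum_{i=1}^n\big(m(W)-h_W(\mathbf z_i)\big).$$

**Lemma 1.** *Let $W$ range over a non-empty finite set of matrices, and let $u$ be any real function on that set. Then*

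$$\log\mathbb E\exp\max_W\big[u(W)+S_N(W)\big]\ \le\ \mathbb E\max_W\Big[u(W)+\sum_{i=1}^N\langle W,G_i\rangle\Big]. \tag{3}$$

*Step 1: proof of the lemma.* Take $N=1$ first. By adding a constant to $u$, we may assume $\max u=0$. Define

$$k(\mathbf z)=\min_W\big[h_W(\mathbf z)-\tfrac12u(W)\big],\qquad H(\mathbf z)=\max_W\big[h_W(\mathbf z)+\tfrac12u(W)\big]-k(\mathbf z).$$

Clearly $k\ge0$. Evaluating both brackets at a maximizer of $u$ shows that $H\ge0$. For every $W$,

$$k+\tfrac12u(W)\ \le\ h_W\ \le\ k+\big(H-\tfrac12u(W)\big). \tag{4}$$

The function $1-e^{-v}$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $H-\frac12u(W)\ge0$. Hence the right half of Eq. 4 gives $m(W)\le1-\mathbb Ee^{-k}+\mathbb EH-\frac12u(W)$. Combining this with the left half,

$$u(W)+m(W)-h_W(\mathbf z)\ \le\ \mathbb EH+1-\mathbb Ee^{-k}-k(\mathbf z).$$

This bound does not involve $W$. So, using $\log v\le v-1$, the left side of Eq. 3 is at most

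$$\mathbb EH+1-\mathbb Ee^{-k}+\log\mathbb Ee^{-k}\ \le\ \mathbb EH. \tag{5}$$

Since $\mathbb E|\langle\mathbf v,\mathbf g\rangle|=\sqrt{2/\pi}\,\|\mathbf v\|$ for every vector $\mathbf v$, the Lipschitz condition gives

$$2h_W(\mathbf z)-2h_V(\mathbf z)\le2\theta L\|(W-V)^\top\mathbf x\|=\mathbb E_{\mathbf g}|\langle W-V,G\rangle| .$$

Therefore

$$2H(\mathbf z)\le\mathbb E_{\mathbf g}\max_{W,V}\big[u(W)+u(V)+|\langle W-V,G\rangle|\big]=2\,\mathbb E_{\mathbf g}\max_W\big[u(W)+\langle W,G\rangle\big]. \tag{6}$$

For the equality, drop the absolute value by the symmetry between $W$ and $V$, split the maximum, and use that $-\mathbf g$ has the law of $\mathbf g$. Eqs. 5 and 6 prove the case $N=1$.

For $N>1$, let

$$F=\max_W\big[u(W)+S_{N-1}(W)+\langle W,G_N\rangle\big],\qquad c=\mathbb E_{G_1,\dots,G_{N-1}}\max_W\Big[u(W)+\sum_{i=1}^N\langle W,G_i\rangle\Big].$$

For fixed $G_N$, the induction hypothesis applied to $u+\langle\cdot,G_N\rangle$ says that $\mathbb E_{\mathcal D}e^{F-c}\le1$. Now apply the case $N=1$ to $u+S_{N-1}$ with $\mathbf z_1,\dots,\mathbf z_{N-1}$ fixed, and then use Jensen's inequality:

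$$\mathbb E e^{\max[u+S_N]}\ \le\ \mathbb E_{\mathcal D}\,e^{\mathbb E_{G_N}F}\ \le\ e^{\mathbb Ec}\ \mathbb E_{G_N}\mathbb E_{\mathcal D}\,e^{F-c}\ \le\ e^{\mathbb Ec}.$$

This is Eq. 3.

*Step 2: completing the square.* Put

$$p=\sqrt{\frac{Mt}{2N}},\qquad q=L\chi\sqrt{\frac{\pi C}{2\lambda N}},$$

so that $2(p+q)=B/\sqrt N$ and $5p(p+q)=A/N$. For a constant $s>0$, consider the supremum over all matrices

$$Z=\sup_W\Big[\epsilon(W)-\epsilon_N(W)-\frac{p\,\epsilon(W)+q\lambda\|W-W_0\|_F^2}{s}\Big].$$

Use Lemma 1 with

$$\theta=\frac{2p}{Ms}=\frac{t}{Nps},\qquad u(W)=-\beta\|W-W_0\|_F^2,\qquad\beta=\frac{\theta Nq\lambda}{s}.$$

From $1-e^{-v}\ge v-v^2/2$ and $0\le\ell\le M$ we get $m(W)\ge\theta(1-p/s)\epsilon(W)$. So $u+S_N$ is at least $\theta N$ times the bracket defining $Z$.

The $G_i$ are independent and centered, so the right side of Eq. 3 is at most

$$\mathbb E\sup_W\Big[\Big\langle W-W_0,\sum_iG_i\Big\rangle-\beta\|W-W_0\|_F^2\Big]=\frac{N\,\mathbb E\|G\|_F^2}{4\beta}\le\frac{2\pi N\theta^2L^2\chi^2C}{4\beta}=\theta Nqs .$$

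Let the finite set increase to a countable dense set of matrices. By continuity in $W$ and monotone convergence, the variable $X=\theta N(Z-qs)$ satisfies

$$\mathbb Ee^X\le1,\qquad Z=qs+ps\,X/t. \tag{7}$$

*Step 3: Markov's inequality.* If $r=0$, both hypothesis sets equal $\{W_0\}$ almost surely, and the claims are trivial. Assume $r>0$.

For (a), take $s=\sqrt r$. With probability at least $1-\delta$ we have $X\le t$. On this event, every $W\in\mathcal W_{\mathcal Z}$ satisfies

$$\epsilon(W)-\epsilon_N(W)\le Z+(p+q)r/s\le2(p+q)\sqrt r .$$

For (b), we also need to control $\epsilon_N(W_0)$. Put $w=\sqrt r+p$ and $\eta=2p/w\in(0,2)$. Comparing power series gives $e^\eta-1\le\eta/(1-\eta/2)=\eta w/\sqrt r$. By convexity,

$$\mathbb Ee^{\eta\ell_{W_0}/M}\le1+(e^\eta-1)r/M\le e^{\eta w\sqrt r/M}.$$

By independence, $Y=\frac{\eta N}{M}\big(\epsilon_N(W_0)-w\sqrt r\big)$ therefore satisfies

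$$\mathbb Ee^Y\le1,\qquad\epsilon_N(W_0)=w\sqrt r+pw\,Y/t. \tag{8}$$

Take $s=w+p$. For $W\in\mathcal W_{\mathcal D}$ with gap $\Delta=\epsilon(W)-\epsilon_N(W)$, we have $\epsilon(W)\le\Delta+\epsilon_N(W_0)$. The definition of $Z$ then gives

$$\frac ws\,\Delta\ \le\ Z+\frac{p+q}{s}\,\epsilon_N(W_0).$$

By Eqs. 7 and 8, the right side is an increasing affine function of one fixed convex combination of $X$ and $Y$. By convexity, the exponential of that combination has mean at most $1$, so the combination is at most $t$ with probability at least $1-\delta$. On this event, the right side is at most its value at $X=Y=t$, which is $(p+q)(s+w^2/s)$. Since $p\le w$,

$$\Delta\le(p+q)\frac{s^2+w^2}{w}=(p+q)\Big(2w+2p+\frac{p^2}{w}\Big)\le(p+q)\big(2\sqrt r+5p\big).\qquad\blacksquare$$

The conclusion that [1] draws from Eq. 2 is thus valid. For fixed $\lambda$, the gap of the learned model is $\mathcal O(1/\sqrt N)$ in general, and it is $\mathcal O(1/N)$ when the reused model has risk $\mathcal O(1/N)$.

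**Remark 1.** The printed constants also hold on $\mathcal W_{\mathcal D}$ over a wide range of parameters. *Suppose that $C\ge2$, $L\chi\ge1$, and either $\lambda Mt\ge2$ or $Nr\ge2Mt$. Then, with probability at least $1-\delta$, Eq. 2 holds for all $W\in\mathcal W_{\mathcal D}$.*

To see this, write $A=A_1+A_2$, where $A_1=\frac52Mt\le\frac54MLC\chi t\le C_1$.

- If $\lambda Mt\ge2$, then $A_2\le\frac54\sqrt\pi\,MLC\chi t$. Since $\frac54(1+\sqrt\pi)<4$, we get $A\le C_1$.
- If $Nr\ge2Mt$, then $A_2/N\le\frac54L\chi\sqrt{2\pi C/\lambda}\,\sqrt{r/N}$. This is at most $(C_2-B)\sqrt{r/N}$, because $\frac94\sqrt{2\pi C}\le\frac94\sqrt\pi\,C<4C$.

In the homogeneous coordinates of [1], $\chi\ge1$ is automatic.

## 2 Necessity of the Corrected Constant

This section shows that Eq. 2 cannot hold on $\mathcal W_{\mathcal D}$ for all parameters. Both examples have $C=2$, $M=1$, $\chi=\sqrt2$, instances whose last coordinate is $1$, and $\ell(\mathbf v)=\min\{L|v_1|,1\}$. Only the first column of a model affects this loss, so we specify that column and set the second to zero.

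**Failure at a fixed model:** Let $L=10^{-4}$, $\lambda=L^3/2$ and $\delta=2^{-N-1}$. Let $\mathbf y=(1,-1)$ and $\mathbf x=(\zeta,1)$, with $\zeta$ uniform on $\{0,1\}$. The model $W_0$ with column $(0,2)$ has constant loss $L$. The model $W$ with column $(1/L,1)$ has loss $\zeta$, and $\lambda\|W-W_0\|_F^2\le L$.

With probability $2^{-N}>\delta$, all the $\zeta_i$ vanish. Then $W\in\mathcal W_{\mathcal D}$ and its gap is $1/2$. However, as $N\to\infty$, the gap allowed by Eq. 2 tends to

$$\big(\tfrac23+8\sqrt2L\big)\log2+\sqrt{2L\log2}<0.48 .$$

So Eq. 2 fails even when the exceptional event may depend on $W$.

**Failure at the learned model:** Let $L=1$, $d=2N+1$, $\lambda=1/(32N^2)$, $\delta=10^{-9}$ and $r=10^{-8}/N$. The distribution has two kinds of examples.

- With probability $1-r$, the instance is $(\mathbf e_j,1)$ for a uniform $j\in\{1,\dots,2N\}$, and the label is $(-1,1)$.
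- With probability $r$, the instance is the centroid of those $2N$ points, and the label is $(1,-1)$.

Let $W_0$ have column $(0,\dots,0,-1)$, so that $\epsilon(W_0)=r$. Write the first column of $W-W_0$ as $(\mathbf v,b)$, put $a_j=v_j+b$, and let $\bar a$ be the mean of the $a_j$. The loss of $W$ is $\min\{|a_j|,1\}$ at the $j$-th point and $\min\{|\bar a-2|,1\}$ at the centroid.

The centroid appears in the sample with probability at least $1-e^{-10^{-8}}>\delta$. Suppose it does. Take $b=0$, with $v_j=4$ on $N$ unobserved indices and $v_j=0$ elsewhere. This model has zero empirical risk and objective value $16N\lambda=1/(2N)$. Hence every solution $W^*$ of Eq. 1 has total training loss at most $1/2$ and $\|\mathbf v\|^2\le16N$.

For $W^*$, it follows that $\bar a\ge3/2$ and that $a_j$ has variance at most $8$ under a uniform $j$. Cantelli's inequality, $\Pr(U\le\mathbb EU-\gamma)\le\operatorname{Var}U/(\operatorname{Var}U+\gamma^2)$, with $\gamma=1/2$ shows that $a_j>1$ for at least a $1/33$ fraction of the indices. Thus

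$$\epsilon(W^*)-\epsilon_N(W^*)\ge\frac{1-r}{33}-\frac1{2N}\longrightarrow\frac1{33}.$$

The gap allowed by Eq. 2 tends to $(8\sqrt2+2)\sqrt{32}\cdot10^{-4}<0.008$, so Eq. 2 fails for large $N$.

**Remark 2.** In the second example, $M,L,C,\chi,\delta$ are fixed and $N$ is proportional to $\lambda^{-1/2}$. If $C_2$ is kept, any valid dimension-free coefficient of $1/N$ must therefore grow at least like $\lambda^{-1/2}$ as $\lambda\to0$. The coefficient $A$ has exactly this order.

## 3 Discussion

**Earlier proofs:** The argument of [1] extends the binary analysis of Kuzborskij and Orabona [2]. It imports Bousquet's inequality [3], which rests on the entropy method. It then uses symmetrization [4] and Maurer's vector contraction inequality [5], whose constant comes from the sharp Khintchine inequality.

The most direct alternative we know uses the recent uniform risk bound of Eshima, Esposito and Paudice [6, Corollary 3.14]. Together with [5], it yields a bound of the form of Theorem 1(a), including the $\sqrt C$ dependence, so the novelty in part (a) lies in its proof. That route still has three separate ingredients: a tensorization theorem for the reverse Kullback–Leibler divergence, symmetrization, and contraction. It also concerns a fixed class.

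**What is simpler here:** Both routes already need an induction over the examples, namely the one that proves the contraction inequality. Lemma 1 makes that induction deliver concentration and symmetrization as well. The added cost is the passage from Eq. 4 to Eq. 5 and one use of Jensen's inequality. No concentration theorem, entropy inequality or separate symmetrization step remains. Because the lemma allows an arbitrary penalty $u$, the sample-dependent set needs neither peeling nor a union bound.

**Borrowed ideas:** Eq. 6 is the two-maximizer argument of Meir and Zhang [7], in the Gaussian vector form given by Maurer [5]. The function $k$ is a kind of infimal convolution. Proving a one-coordinate inequality for such a function and then tensorizing goes back to Maurey [8], and Samson [9] applied that method to suprema of sums. The transform $1-e^{-v}$ is familiar from Catoni's PAC-Bayes bound [10]. Subtracting a multiple of the risk inside the supremum, as in $Z$, is the device of shifted empirical processes; see [11], [12]. To our knowledge, the use of Eq. 4 to merge the three steps is new, as are the counterexamples of Section 2.
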